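# Sharp Limits for Bootstrap Variants of the Akaike Information Criterion near the Boundary of a Mixed Model

Claude

*Autonomous unpublished manuscript*

*Abstract:* The bootstrap criteria AICb1 and AICb2 were justified for mixed models under the assumption that the parameter is an interior point. We determine how much survives without this assumption, for normal linear mixed models, the parametric bootstrap, and a growing number of cases of bounded size. Suppose a criterion decides whether to include random effects whose covariance matrix is of order $m^{-1/2}$, where $m$ is the number of cases. Up to lower-order terms, the selected fit has at most $9+4\sqrt2\approx14.66$ times (AICb1) or $11+2\sqrt{10}\approx17.32$ times (AICb2) the excess Kullback-Leibler discrepancy of the better candidate. An example with many variance components shows that neither constant can be lowered and that AIC has no finite constant. A penalty based on perturbing the score brings the constant arbitrarily close to one. For a model containing the truth, we also find the sharp asymptotic range of the ratio of the expected penalty to the correct one. It is $[1/\sqrt2,\,4]$ for AICb1 and $[2-\sqrt2,\,5]$ for AICb2. Proofs of the general bounds are given in the Appendix.

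*Key words:* AIC, boundary parameter, Kullback-Leibler information, parametric bootstrap, variance components

## 1. Introduction

The Akaike (1973) information criterion, AIC, estimates the expected Kullback-Leibler discrepancy of a fitted model by adding twice the number of parameters to the deviance. Since this penalty rests on a regular large-sample approximation, several authors have replaced it with a bootstrap estimate (Efron, 1983; Cavanaugh and Shumway, 1997; Shibata, 1997). Shang and Cavanaugh (2008) developed two such criteria, AICb1 and AICb2, for choosing the fixed and random parts of a linear mixed model together. They argue that both are asymptotically unbiased, and their simulations use the parametric bootstrap to decide whether a random effect should be kept.

That argument requires the parameter to be an interior point (their Assumption 1(iii)). Yet the decision to keep random effects is difficult precisely when their covariance matrix is near zero, which is a boundary point. It is therefore natural to ask how far the justification can be extended.

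We answer this question for normal models of fixed dimension under the parametric bootstrap. When the candidate contains the truth, asymptotic unbiasedness fails at every boundary point. The failure is limited by constants that depend on neither the design nor the number of variance components, and we find the best constants. For the choice between including and excluding small random effects, we also find the exact worst-case cost of the failure and show that a modified penalty removes it.

Several earlier results are close. Andrews (2000) showed that the bootstrap is inconsistent at a boundary. Drton and Williams (2011) reduced bootstrap likelihood ratio tests to a limiting normal experiment, proved that they are anticonservative for convex cones, and computed their sizes in two-dimensional examples. We use the same kind of reduction, which goes back to Chernoff (1954). Greven and Kneib (2010) showed that the marginal AIC is biased in mixed models. Mitchell, Allman, and Rhodes (2022) derived the correct penalty at a boundary and noted that its plug-in estimate is generally inconsistent. LaMont and Wiggins (2015) studied a plug-in penalty and observed that needle-like cones have small complexity. We know of no earlier bound on the bias or selection loss of AICb1 and AICb2 that holds over all covariance structures. Our modified penalty adapts the data perturbation idea of Breiman (1992) and Ye (1998); see also Oliveira, Lei, and Tibshirani (2021).

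Section 2 defines the criteria and states the theorems. Sections 3 and 4 describe and evaluate the examples that establish sharpness. Section 5 concludes. The general bounds are proved in the Appendix.

## 2. The Bootstrap AIC Variants near the Boundary

For $i=1,\dots,m$, let the $n_i\times1$ responses $y_i$ be independent with

$$y_i\sim N(X_i\beta,V_i),\qquad V_i=Z_iDZ_i'+\sigma^2I. \tag{2.1}$$

Here $\beta$ has $p+1$ entries. The covariance matrix $D$ of the random effects lies in a closed convex cone $\mathcal D$ of positive semidefinite $q\times q$ matrices. Unstructured and diagonal matrices are examples. The parameter $\theta=(\beta,\sigma^2,D)$ lies in the linear space $\mathbb R^{p+2}\times\operatorname{span}\mathcal D$. Put

$$\Theta(L)=\{\theta:\ |\beta|\le L,\ L^{-1}\le\sigma^2\le L,\ D\in\mathcal D,\ \|D\|\le L\}.$$

We hold $p$, $q$, and $\mathcal D$ fixed as $m\to\infty$.

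**Assumption 1**

(i) The sizes $n_i$ and the entries of $X_i$ and $Z_i$ are bounded.

(ii) For some $c>0$ and all large $m$, $\ \sum_i(|X_i\beta|^2+\|Z_iDZ_i'+\sigma^2I\|_F^2)\ge cm|\theta|^2$ throughout the linear space.

(iii) The likelihood is maximized over $\Theta=\Theta(L)$. The true parameter $\theta_o$ lies in $\Theta_o=\Theta(L_o)$, where $1<L_o<L$.

Thus we keep the usual compactness and identifiability conditions, but $D_o$ may lie on the boundary of $\mathcal D$.

Write $\ell(\theta|Y)$ for minus twice the log likelihood, $d(\theta,\theta_o)=E_o\ell(\theta|Y)$ for the discrepancy, and $\hat\theta$ for a maximum likelihood estimator. The correct penalty is

$$\mathrm b_o=E_o\{d(\hat\theta,\theta_o)-\ell(\hat\theta|Y)\}.$$

Let $Y^*$ be drawn from the fitted model, and let $\hat\theta^*$ be the estimator computed from $Y^*$. Define

$$\begin{aligned}
\mathrm b_1&=E_*\{\ell(\hat\theta^*|Y)-\ell(\hat\theta^*|Y^*)\},\\
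\mathrm b_2&=2E_*\{\ell(\hat\theta^*|Y)-\ell(\hat\theta|Y)\},\\
\mathrm b_3&=2E_*\{\ell(\hat\theta|Y^*)-\ell(\hat\theta^*|Y^*)\}.
\end{aligned}$$

The criterion AICb$j$ is $\ell(\hat\theta|Y)+\mathrm b_j$. We use the exact bootstrap expectation throughout. The third penalty, one of Shibata's (1997) variants, plays an auxiliary role.

We also consider a modified criterion. Fix $\omega\in(0,1/2]$. Let $\hat S$ and $\hat H$ be the score and the expected information at $\hat\theta$, and draw $S^*\sim N(0,\hat H)$. Let $\tilde\theta$ minimize

$$(\theta-\hat\theta)'\hat H(\theta-\hat\theta)-2(\hat S+\omega S^*)'(\theta-\hat\theta)$$

over the candidate's parameter set. The criterion AIC$\omega$ has penalty $\mathrm b_\omega=(2/\omega)E_*\{S^{*\prime}(\tilde\theta-\hat\theta)\}$. Its perturbations are centered at the observed score, which need not vanish at a boundary fit.

Our first theorem concerns selection. Let $\mathcal M_1$ be model (2.1), and let $\mathcal M_0$ be its submodel with $D=0$. The *excess discrepancy* of a fit $\hat\theta$ is $E_od(\hat\theta,\theta_o)-d(\theta_o,\theta_o)$. Let $R_{\min}$ be the smaller of the excess discrepancies of the two fitted models. Let $R(\cdot)$ be the excess discrepancy of the fit chosen by a given criterion, with ties broken arbitrarily.

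**Theorem 1.** *Let Assumption 1 hold, and let $\theta_o$ vary with $m$ so that $D_o=O(m^{-1/2})$. Put $\kappa_1=1+\sqrt8$ and $\kappa_2=1+\sqrt{10}$. There is an absolute constant $A$ for which the following hold.*

*(a) For $j=1,2$,*
$$\sqrt{R(\mathrm{AICb}j)}\le\kappa_j\sqrt{R_{\min}}+A+o(1).$$

*(b) No smaller multiplier is valid in (a) for all designs, whatever additive constant is allowed. For AIC, no finite multiplier is valid. The counterexamples have $n_i=2$ and unstructured $D$.*

*(c) For the modified criterion,*
$$\sqrt{R(\mathrm{AIC}\omega)}\le(1-\omega^2)^{-1}\sqrt{R_{\min}}+A/\omega+o(1).$$

The constants in the abstract are $\kappa_1^2$ and $\kappa_2^2$. The next two theorems concern the penalties of $\mathcal M_1$.

**Theorem 2.** *Under Assumption 1, uniformly over $\theta_o\in\Theta_o$,*

$$\begin{aligned}
2^{-1/2}\,\mathrm b_o-o(1)&\le E_o\mathrm b_1\le4\,\mathrm b_o+o(1),\\
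(2-\sqrt2)\,\mathrm b_o-o(1)&\le E_o\mathrm b_2\le5\,\mathrm b_o+o(1),\\
(1+\omega^2)^{-1/2}\,\mathrm b_o-o(1)&\le E_o\mathrm b_\omega\le\mathrm b_o+o(1).
\end{aligned}$$

*None of the four constants in the first two lines can be improved over the class of all designs and cones $\mathcal D$.*

**Theorem 3.** *Let Assumption 1 hold, fix $\theta_o\in\Theta_o$, and let $j=1$ or $2$. If $D_o$ is in the relative interior of $\mathcal D$, then $E_o\mathrm b_j-\mathrm b_o\to0$. Otherwise, $\liminf(E_o\mathrm b_j-\mathrm b_o)>0$.*

The proofs pass through a limiting normal experiment. Let $K$ be a closed convex set in a Euclidean space, with metric projection $\Pi$. Let $\xi$ and $\zeta$ be independent standard normal vectors, and let $E_*$ integrate over $\zeta$. Put

$$u=\Pi\xi,\quad v=\Pi(u+\zeta),\quad Q(z)=|z|^2-|z-\Pi z|^2,\quad a=E\langle\xi,u\rangle,\quad r=E|u|^2,$$

$$\begin{aligned}
\psi_2&=2E_*\{|\xi-v|^2-|\xi-u|^2\}, &\psi_1&=(\psi_2+\psi_3)/2,\\
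\psi_3&=2E_*\{|\zeta|^2-|u+\zeta-v|^2\}, &\psi_\omega&=(2/\omega)E_*\langle\zeta,\Pi(\xi+\omega\zeta)\rangle.
\end{aligned}$$

Let $H$ be the expected information at $\theta_o$. Lemma 1 shows that if $H^{1/2}(\Theta-\theta_o)$ converges to $K$, then $\mathrm b_o\to2a$ and each $\mathrm b_j$ behaves like $\psi_j$. These quantities add over orthogonal products. A subspace contributes twice its dimension to each of them, and a single point contributes zero.

For the selection problem, suppose that $H/m\to\mathcal I$ and $\sqrt mD_o\to\tilde D$. The limit sets of $\mathcal M_1$ and $\mathcal M_0$ are then

$$\mathcal N\oplus(C-\mu)\qquad\text{and}\qquad\mathcal N\oplus\{-\mu\}. \tag{2.2}$$

Here $\mathcal N=\mathcal I^{1/2}(\mathbb R^{p+2}\times\{0\})$. The closed convex cone $C$ and the point $\mu\in C$ are the images of $\mathcal D$ and $\tilde D$ under $\mathcal I^{1/2}$ followed by projection onto $\mathcal N^\perp$.

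The factor $\mathcal N$ adds $p+2$ to every excess discrepancy and does not affect the comparison. We may therefore take $K=C-\mu$. With $t=|\mu|$, the losses of $\mathcal M_0$ and $\mathcal M_1$ are $t^2$ and $|u|^2$. The criterion with penalty $\psi_j$ prefers $\mathcal M_1$ when $\psi_j$ is less than the likelihood ratio statistic

$$U=|\mu+u|^2=t^2+2\langle\mu,\xi\rangle+Q(\xi). \tag{2.3}$$

Since $\langle\xi-u,\mu+u\rangle=0$, we also have

$$a-r=\langle Eu,\mu\rangle\le t\sqrt r. \tag{2.4}$$

## 3. Description of Examples

Both examples have a baseline and a follow-up measurement on each case. We take $X_i=(1,1)'$, and $Z_i$ has rows $0$ and $z_i'$. The vectors $z_i$ cycle through a finite list. The true parameters are $\beta_o=0$, $\sigma_o^2=1$, and $D_o=\tilde D/\sqrt m$.

Let ave and var refer to the uniform distribution on the list. The limiting information of a perturbation $(\beta,s,D)$ is $2\beta^2+\frac12\{s^2+\operatorname{ave}(s+z'Dz)^2\}$. Minimizing over $\beta$ and $s$ shows that $C$ is isometric to $\mathcal D$ with squared norm

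$$\tfrac12\operatorname{var}(z'Dz)+\tfrac14\{\operatorname{ave}(z'Dz)\}^2. \tag{3.1}$$

Assumption 1(ii) holds whenever (3.1) is positive definite on $\operatorname{span}\mathcal D$.

In the first example, $D$ is unstructured. The list is the $6^q$ factorial design in which each coordinate runs through $-\sqrt3,0,0,0,0,\sqrt3$. The coordinates are independent and have the first four moments of a standard normal variable. Hence (3.1) equals $\|D\|_F^2+(\operatorname{tr}D)^2/4$, and we may write

$$C=\{(\operatorname{tr}D/2,\ D):D\text{ positive semidefinite}\}. \tag{3.2}$$

In the second example, $D$ is diagonal. Choose $x_1,\dots,x_q\in\mathbb R^\nu$ and a probability vector $\pi$ with $\sum_j\pi_jx_j=0$. The list has $1+\nu+q$ entries.

Formula (3.1) defines a Euclidean norm on real functions on the list. Identify this space isometrically with $\mathbb R\times\mathbb R^\nu\times\mathbb R^q$ so that $(1,0,0)$ is a positive constant function. Let $e_j$ be the standard basis vectors of $\mathbb R^q$. For small $\eta>0$, the vectors

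$$g_j=(1,\ \eta x_j,\ \eta^2e_j),\qquad j=1,\dots,q,$$

are linearly independent positive functions. Take the $j$th coordinate of $z$ to be $\sqrt{g_j}$, and take $\tilde D=\operatorname{diag}(\pi)/\eta$. Then $C$ is generated by the $g_j$, and

$$C-\mu=\Big\{\Big(\eta^{-1}\big(\textstyle\sum_j\rho_j-1\big),\ \sum_j\rho_jx_j,\ \eta(\rho-\pi)\Big):\rho\in[0,\infty)^q\Big\}. \tag{3.3}$$

## 4. Presentation of Results for the Examples

In each example we first let $m\to\infty$ and then vary the design.

### 4.1 Unstructured Covariance

We first show that the cone (3.2) is needle-like for large $q$. Put $\delta=E|\Pi_C\xi|^2$.

Write $\xi=(\xi_0,\Xi)$, where $\Xi$ is a symmetric normal matrix with off-diagonal variance $1/2$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For each fixed $j$, $\lambda_j/\sqrt{2q}\to1$ in probability (Anderson, Guionnet, and Zeitouni, 2010, Theorems 2.1.1 and 2.1.22). Let $T$ be the first coordinate of $\Pi_C\xi$. Then

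$$|\Pi_C\xi|^2=\langle\xi,\Pi_C\xi\rangle\le T(\xi_0+2\lambda_1),\qquad 0\le T\le|\Pi_C\xi|.$$

Let $P_j$ project onto the leading $j$ eigenvectors of $\Xi$. Testing against $(1/2,P_j/j)\in C$ gives

$$|\Pi_C\xi|\ge(\xi_0+2\lambda_j)/\sqrt{1+4/j}.$$

As $j$ is arbitrary, both $|\Pi_C\xi|/\sqrt{8q}$ and $T/\sqrt{8q}$ tend to one in probability. The Gaussian Poincaré inequality gives $\operatorname{Var}|\Pi_C\xi|\le1$, so the convergence also holds in $L^2$. Let $e\in C$ be the unit vector along $(1/2,I/q)$. We conclude that

$$\delta\sim8q,\qquad\Pi_C\xi\approx\sqrt\delta\,e,$$

where $\approx$ means equality up to an $L^2$ error of order $o(\sqrt\delta)$.

Now fix $s\ge0$ and take $\mu=s\sqrt\delta\,e$. For any closed convex cone and $c\ge0$, we have $\Pi_C(\xi+c\,\Pi_C\xi)=(1+c)\Pi_C\xi$. Apply this first to $\xi$ with $c=s$, and then to $\zeta$ with $c=1+s$. Since projections are nonexpansive,

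$$u\approx\sqrt\delta\,e,\qquad v\approx2\sqrt\delta\,e.$$

Thus $r\sim\delta$, and $a\sim(1+s)\delta$ by (2.4). In $L^1$, we have $U/\delta\to(1+s)^2$ and, by (2.3), $Q(\xi)/\delta\to1+2s$.

For the penalties, use the identities

$$\psi_3/2=E_*|\mu+v|^2-|\mu+u|^2,\qquad\psi_2/2=E_*|v|^2-2\langle\xi,E_*v\rangle+Q(\xi).$$

Let $J$ be the Jacobian of $\Pi$ at $\xi$. By Lemma 2(iii), $\langle\xi,E_*v\rangle$ is the sum of a centered variable of variance $O(\delta)$ and a nonnegative variable. The latter has mean

$$E\langle J\zeta,v\rangle=E\langle J\zeta,v-2\sqrt\delta\,e\rangle\le\sqrt a\;o(\sqrt\delta)=o(\delta).$$

Consequently, in $L^1$,

$$\psi_3/\delta\to6+4s,\qquad\psi_1/\delta\to8+4s,\qquad\psi_2/\delta\to10+4s. \tag{4.1}$$

Take $s=0$. Then $D_o=0$ and the correct penalty is asymptotic to $16q$. The expected penalties of AICb1 and AICb2 are asymptotic to $64q$ and $80q$. The upper constants in Theorem 2 are therefore sharp.

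Next take $1<s<\kappa_j$. The inequality $(1+s)^2<8+4s$ holds exactly when $s<\kappa_1$, and $(1+s)^2<10+4s$ holds exactly when $s<\kappa_2$. By (4.1), AICb$j$ selects $\mathcal M_0$ with probability tending to one. Its excess discrepancy is then at least $(s^2-o(1))\delta$, whereas $R_{\min}\sim\delta\to\infty$. Letting $s$ increase to $\kappa_j$ shows that the multiplier $\kappa_j$ is sharp.

Finally, AIC compares $U$, which is of order $q$, with $q(q+1)$. For every fixed $s$, it selects $\mathcal M_0$ with probability tending to one. This completes the proof of Theorem 1(b).

### 4.2 Diagonal Covariance

As $\eta\to0$, the set (3.3) converges to $\mathbb R\times\operatorname{conv}\{x_j\}\times\{0\}$. Indeed, a bounded first coordinate forces $\sum_j\rho_j\to1$. Conversely, any first coordinate $c$ is obtained by multiplying a probability vector by $1+\eta c$.

Convergence of closed convex sets implies convergence of their projections. For sets containing zero, $a$ and $E\psi_j$ then converge by domination. We may thus let the polytope approach the ball of radius $\sqrt\nu$ centered at the origin. The three free directions add only $6$ to each penalty.

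For this ball, put $\chi=(\xi+\zeta)/\sqrt2$. Then

$$|u-\xi|\le\big||\xi|-\sqrt\nu\big|,\qquad|v-\chi|\le|u-\xi|+\big||\chi|-\sqrt\nu\big|.$$

Both bounds are $O(1)$ in $L^2$. Hence $a\sim\nu$, and

$$E\psi_2/2\sim E|\xi-\chi|^2=(2-\sqrt2)\nu,\qquad E\psi_3/2\sim\nu-(\sqrt2-1)^2\nu=(2\sqrt2-2)\nu.$$

It follows that $E\psi_1/2\sim\nu/\sqrt2$. Letting $\nu\to\infty$ shows that the lower constants in Theorem 2 are sharp.

## 5. Conclusion and Further Directions

For normal mixed models that contain the truth, the interior-point assumption is necessary and sufficient for asymptotic unbiasedness of the parametric versions of AICb1 and AICb2. Without it, the best general statement is a bound up to a constant factor. Both criteria overpenalize at a fixed boundary point, and both can underpenalize nearby.

When choosing whether to include small random effects, the bootstrap criteria have a guarantee that AIC lacks. Their worst-case factors are nevertheless large. Theorem 1(c) shows that these factors are not intrinsic to the selection problem.

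Our extremal examples use many variance components, and the $o(1)$ terms depend on the design. The results therefore do not conflict with the simulations of Shang and Cavanaugh (2008), whose single true variance component is well away from zero. We have not treated nonnormal data, larger candidate classes, or Monte Carlo error. It would be useful to know whether $\kappa_1$ and $\kappa_2$ remain valid for a nested sequence of covariance structures.

## Appendix

We first justify the limiting experiment, then establish the inequalities within it, and finally assemble the theorems. The symbol $A$ denotes an absolute constant whose value may change.

Sets converge in the Painlevé-Kuratowski sense. A sequence of closed convex sets that all meet a fixed ball has a convergent subsequence, along which the projections converge pointwise (Rockafellar and Wets, 1998, Theorem 4.18 and Proposition 4.9). The convergence is locally uniform because projections are nonexpansive.

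**Lemma 1**

*Let Assumption 1 hold. Let the candidate parameter set $\Theta'$ be $\Theta$ or $\Theta\cap\{D=0\}$, and let $\theta_o\in\Theta_o$ be within $O(m^{-1/2})$ of $\Theta'$. Suppose that $K_m=H^{1/2}(\Theta'-\theta_o)$ converges to $K$. Then the standardized score $\xi_m$ at $\theta_o$ is asymptotically standard normal and has bounded moments. Moreover, each of*

$$d(\hat\theta,\theta_o)-d(\theta_o,\theta_o)-|\Pi\xi_m|^2,\qquad\ell(\theta_o|Y)-\ell(\hat\theta|Y)-Q(\xi_m),\qquad\mathrm b_j-\psi_j(\xi_m)$$

*tends to zero in $L^2$, for $j=1,2,3,\omega$. In particular, $\mathrm b_o\to2a$.*

**Proof:**

Write $O_L(c_m)$ for a variable which, divided by $c_m$, has bounded moments of every order. The spectra of the $V_i$ lie in a fixed compact subset of $(0,\infty)$. By Assumption 1(ii), the eigenvalues of $H$ are of order $m$, and $d(\theta,\theta_o)-d(\theta_o,\theta_o)$ is bounded above and below by multiples of $m|\theta-\theta_o|^2$ on $\Theta$.

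The process $\ell(\theta|Y)-d(\theta,\theta_o)$ is a sum of independent centered quadratic polynomials in the $y_i$. Their coefficients have bounded derivatives in a neighborhood of $\Theta$. By the Rosenthal and Sobolev inequalities, the supremum over $\Theta$ of each derivative of this process is $O_L(\sqrt m)$. Comparing $\hat\theta$ with the point of $\Theta'$ nearest to $\theta_o$ gives

$$m|\hat\theta-\theta_o|^2\le O(1)+O_L(\sqrt m)\,\{|\hat\theta-\theta_o|+O(m^{-1/2})\}.$$

Thus $\hat\theta-\theta_o=O_L(m^{-1/2})$. These bounds are uniform over generating parameters in $\Theta$, so $\hat\theta^*-\hat\theta=O_L(m^{-1/2})$ as well.

Use the coordinates $x=H^{1/2}(\theta-\theta_o)$, and let $\hat u$ and $\hat v$ correspond to $\hat\theta$ and $\hat\theta^*$. Let $\zeta_m$ be $H^{-1/2}$ times the score of $Y^*$ at $\hat\theta$. Since $H^{-1/2}\hat HH^{-1/2}=I+O_L(m^{-1/2})$, Taylor's theorem gives

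$$\begin{aligned}
d(\theta,\theta_o)-d(\theta_o,\theta_o)&=|x|^2+\text{remainder},\\
\ell(\theta|Y)-\ell(\theta_o|Y)&=|\xi_m-x|^2-|\xi_m|^2+\text{remainder},\\
\ell(\theta|Y^*)-\ell(\hat\theta|Y^*)&=|\hat u+\zeta_m-x|^2-|\zeta_m|^2+\text{remainder}.
\end{aligned}$$

Each remainder is $O_L(m^{-1/2})(1+|x|^3)$, uniformly on $\Theta$. For $x\in K_m$, we have $|x-\Pi_{K_m}z|^2\le|z-x|^2-|z-\Pi_{K_m}z|^2$. Hence

$$\hat u=\Pi_{K_m}\xi_m+O_L(m^{-1/4}),\qquad\hat v=\Pi_{K_m}(\hat u+\zeta_m)+O_L(m^{-1/4}).$$

Lyapunov's theorem applies to $\xi_m$ and, conditionally on $Y$, to $\zeta_m$. Substitution and the moment bounds prove the first two claims and the cases $j=2,3$.

For $j=1$, let $N=\sum n_i$ and let $\hat V$ be the fitted covariance matrix of $Y$. Then

$$\mathrm b_1-(\mathrm b_2+\mathrm b_3)/2=(Y-X\hat\beta)'\hat V^{-1}(Y-X\hat\beta)-N.$$

The right side vanishes whenever $(\hat\sigma^2,\hat D)$ can be rescaled in both directions within $\Theta'$. Since $L_o<L$, this fails with probability smaller than every power of $m^{-1}$. The right side is always $O_L(m)$, so it tends to zero in $L^2$.

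For $j=\omega$, expanding the score gives $H^{-1/2}\hat S=\xi_m-\hat u+O_L(m^{-1/2})$. The coordinates of $\tilde\theta$ are $O_L(1)$, since $\hat\theta$ is feasible. The same comparison shows that they equal $\Pi_{K_m}(\xi_m+\omega H^{-1/2}S^*)+O_L(m^{-1/4})$, which gives the claim.

Finally, $\mathrm b_o\to E\{|u|^2+Q(\xi)\}=2a$. ∎

From now on, $0\in K$. We repeatedly use the inequality

$$\langle z-\Pi z,\ x-\Pi z\rangle\le0,\qquad x\in K. \tag{A.1}$$

The map $\Pi$ is nonexpansive and is the gradient of the convex function $Q/2$. Its Jacobian $J$ therefore exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$.

**Lemma 2**

*(i) We have $r\le a=E\operatorname{tr}J$ and $EQ(\xi)=2a-r$. Both $Q(\xi)$ and $|u|^2$ have variance at most $4r$.*

*(ii) For $\varrho\ge1$, $\ |\Pi(\varrho z)|\le\varrho|\Pi z|$ and $\langle z,\Pi z\rangle\le\langle z,\Pi(\varrho z)\rangle\le\varrho\langle z,\Pi z\rangle$.*

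*(iii) Let $F(\xi)=E_*v$. Then $\operatorname{div}F\ge0$, and $\langle\xi,F\rangle-\operatorname{div}F$ has mean zero and variance at most $4r+a$. In any orthonormal basis, $E\{(\xi-J\zeta)_iv_i\}=0$ for every $i$.*

**Proof:**

Part (i) follows from (A.1) with $x=0$, Stein's identity, and the Gaussian Poincaré inequality.

The first inequality in (ii) is due to Calamai and Moré (1987); we include the argument. Put $x=\Pi z$ and $x'=\Pi(\varrho z)/\varrho$. Two applications of (A.1) give $\langle x'-x,\varrho x'-x\rangle\le0$. Hence $(\varrho|x'|-|x|)(|x'|-|x|)\le0$, so $|x'|\le|x|$. Since $x'\in K$, it follows that $\langle z,x'-x\rangle\le\langle x,x'-x\rangle\le0$. The remaining inequality is the monotonicity of $\Pi$.

For (iii), put $G(x)=E\Pi(x+\zeta)$. Its Jacobian $G'$ is symmetric with eigenvalues in $[0,1]$. We have $\nabla F=G'(u)J$, whose trace is nonnegative. For Lipschitz $F$, the second-order Stein identity (Bellec and Zhang, 2021) states that

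$$E(\langle\xi,F\rangle-\operatorname{div}F)^2=E|F|^2+E\operatorname{tr}\{(\nabla F)^2\}.$$

The first term is at most $4r$, because $|v|\le|u|+|\Pi\zeta|$. The second is at most $E\|J\|_F^2\le a$. Finally, integration by parts in $\xi$ and in $\zeta$ shows that $E\xi_iv_i$ and $E(J\zeta)_iv_i$ both equal $E\{G'(u)J\}_{ii}$. ∎

**Lemma 3**

*Put $(c_1,c_2,c_3)=(2,3,1)$. For $j=1,2,3$,*

$$\psi_j\le4a+2c_jr+\epsilon_j,\qquad E\epsilon_j=0,\quad E\epsilon_j^2\le Aa.$$

*Moreover, $2a(1+\omega^2)^{-1/2}\le E\psi_\omega\le2a$ and $\operatorname{Var}\psi_\omega\le Ar/\omega^2$.*

**Proof:**

The squared distance to $K$ is convex, so

$$|u+\zeta-v|^2\ge|\zeta-\Pi\zeta|^2+2\langle\zeta-\Pi\zeta,u\rangle.$$

Thus $\psi_3/2\le2a-r+2\langle Eu,u\rangle$. The variable $\langle Eu,u\rangle$ has mean at most $r$ and variance at most $r$. This proves the case $j=3$.

Next,

$$\psi_2/2=E_*|v|^2-2\langle\xi,F\rangle+Q(\xi)\le2|u|^2+2r+Q(\xi)-2(\langle\xi,F\rangle-\operatorname{div}F).$$

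By Lemma 2, the right side has mean $2a+3r$ and variance at most $Aa$. Averaging the two cases gives $j=1$.

For $\psi_\omega$, put $z=\xi+\omega\zeta$, $\varrho^2=1+\omega^2$, and $z'=(\zeta-\omega\xi)/\varrho^2$. Then $z'$ is independent of $z$, and

$$\psi_\omega/2=E_*\{\langle z,\Pi z\rangle/\varrho^2+\langle z',\Pi z\rangle/\omega\}.$$

The mean lies in $[a/\varrho,a]$ by Lemma 2(ii), which also gives $E|\Pi z|^2\le\varrho^2r$. Since $2\langle z,\Pi z\rangle=Q(z)+|\Pi z|^2$, the Poincaré inequality bounds the variance of the first term in braces by $4r$. The second term has variance at most $r/\omega^2$. ∎

**Lemma 4**

*We have $E\psi_3\ge2a(2\sqrt2-2)$ and $E\psi_2\ge2a(2-\sqrt2)$. Consequently, $E\psi_1\ge2a/\sqrt2$.*

**Proof:**

Put $\alpha=1/\sqrt2$, $\gamma=\sqrt2-1$, $\chi=\alpha(\xi+\zeta)$, and $w=\Pi\chi$. Then $w$ has the law of $u$, and

$$E\langle\xi,w\rangle=E\langle\zeta,w\rangle=E\langle\chi,u\rangle=\alpha a.$$

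By (A.1), $E|w-u|^2\le E\langle\chi-\xi,w-u\rangle=2(1-\alpha)a$. Since $v$ is at least as close to $u+\zeta$ as $w$ is,

$$E\psi_3/2\ge2E\langle\zeta,w-u\rangle-E|w-u|^2\ge(2\sqrt2-2)a.$$

For $\psi_2$, put $y=v-w$. Then

$$E\psi_2/2-(2-\sqrt2)a=E\{|y|^2+2\langle w-\xi,y\rangle\}.$$

By (A.1), $\langle\chi-w,y\rangle\le0$ and $\langle u+\zeta-v,y\rangle\ge0$. Add twice the first quantity and subtract $\sqrt2$ times the second. This gives

$$E\psi_2/2-(2-\sqrt2)a\ge E\{|y|^2/\gamma+\langle x,y\rangle\},\qquad x=(\sqrt2-2)\xi+\sqrt2(w-u). \tag{A.2}$$

We show that each coordinate contributes a nonnegative amount, in a basis that diagonalizes $EJ$.

Fix a coordinate $i$. Let $\lambda\in[0,1]$ be the corresponding eigenvalue, and let $f$ be the $i$th component of $\Pi$. Its Hermite expansion is

$$f(\xi)=f_0+\lambda\xi_i+\sum_{l\ge2}f_l(\xi).$$

Put $h_l=Ef_l(\xi)^2$. Since $E|\nabla f|^2=E(J^2)_{ii}\le\lambda$,

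$$\sum_{l\ge2}lh_l\le\tau:=\lambda(1-\lambda)\le1/4. \tag{A.3}$$

Let $\phi=\xi_i-\langle\nabla f(\xi),\zeta\rangle$, and let $M=2-\sqrt2+\gamma\lambda$, so that $2-\sqrt2\le M\le1$. Lemma 2(iii) gives $E\phi y_i=-E\phi w_i$. Completing the square yields

$$E(y_i^2/\gamma+x_iy_i)\ge M\,E\phi w_i-\frac\gamma4E(x_i+M\phi)^2. \tag{A.4}$$

By Mehler's formula and integration by parts in $\zeta$,

$$Ef_l(\xi)f_l(\chi)=\alpha^lh_l,\qquad E\langle\nabla f_l(\xi),\zeta\rangle f_l(\chi)=l\alpha^lh_l.$$

Hence $E\phi w_i=\alpha\tau-\sum_{l\ge2}l\alpha^lh_l$.

Now expand $x_i+M\phi$ in Hermite polynomials of $(\xi,\zeta)$. The constant term vanishes. By the choice of $M$, the linear term is $\gamma\tau\zeta_i$. For $l\ge2$, the term of degree $l$ is

$$\sqrt2\{f_l(\chi)-f_l(\xi)\}-M\langle\nabla f_l(\xi),\zeta\rangle.$$

Its second moment is $\{4(1-\alpha^l)+lM^2-2\sqrt2\,lM\alpha^l\}h_l$. Since $1-\gamma\alpha=\alpha$, the right side of (A.4) equals

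$$M\alpha\tau-\frac{\gamma^3\tau^2}4-\sum_{l\ge2}lh_l\Big\{M\alpha^{l+1}+\gamma\,\frac{1-\alpha^l}l+\frac{\gamma M^2}4\Big\}.$$

The expression in braces is at most $M\alpha/2+\gamma/4+\gamma M/4$. By (A.3), the whole is at least

$$\tau\,(M/4-\gamma/4-\gamma^3/16).$$

This is nonnegative, because $M\ge2-\sqrt2>\gamma+\gamma^3/4$. Summing over $i$ in (A.2) completes the proof. ∎

In the last two lemmas, $K=C-\mu$ for a closed convex cone $C$ and a point $\mu\in C$. We again write $\delta=E|\Pi_C\xi|^2$.

**Lemma 5**

*For $j=1,2,3$, $\ \psi_j\ge2\delta$ pointwise. If $\mu=0$ and $C$ is not a subspace, then $E\psi_1>2a$ and $E\psi_2>2a$.*

**Proof:**

We have

$$\begin{aligned}
\psi_2/2&=E_*\{|v-u|^2+2\langle\xi-u,u-v\rangle\},\\
\psi_3/2&=E_*\{|v-u|^2+2\langle u+\zeta-v,v-u\rangle\}.
\end{aligned}$$

Both inner products are nonnegative by (A.1). Put $x=\mu+u\in C$. Lemma 2(ii), applied to $C-x$, gives

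$$|v-u|=|\Pi_{C-x}\zeta|\ge|\Pi_C(x/\varrho+\zeta)-x/\varrho|.$$

The right side tends to $|\Pi_C\zeta|$ as $\varrho\to\infty$, which proves the first claim.

If $\mu=0$, then $a=\delta$. If $C$ is not a subspace, there are $z$ in its polar cone and $z'\in C$ with $\langle z,z'\rangle<0$. The continuous nonnegative function $\langle\xi-u,u-v\rangle$ is positive at $(\xi,\zeta)=(z,z')$. Its expectation is therefore positive. ∎

**Lemma 6**

*Let $j=1$, $2$, or $\omega$, and put $\kappa_\omega=(1-\omega^2)^{-1}$. Consider any rule that selects $\mathcal M_1$ when $U>\psi_j$ and $\mathcal M_0$ when $U<\psi_j$. Its expected loss is at most*

$$\{\kappa_j\min(t,\sqrt r)+A_j\}^2,$$

*where $A_1=A_2=A$ and $A_\omega=A/\omega$.*

**Proof:**

Put $t_0=\min(t,\sqrt r)$, $t_1=\max(t,\sqrt r)$, and $g=t_1-\kappa_jt_0$. Let $P$ be the probability of selecting the model whose expected loss is $t_1^2$. We first show that

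$$P\le A_j^2/g^2\qquad\text{when }g>0. \tag{A.5}$$

By (2.3), (2.4), and Lemma 2(i),

$$EU=t^2+2a-r,\qquad\operatorname{Var}U\le At_1^2,\qquad a\le2t_1^2.$$

Suppose that $j=1$ or $2$ and $t>\sqrt r$. By Lemma 3 and (2.4), $U-\psi_j$ is bounded below by a centered variable of variance at most $At^2$, plus

$$t^2-2t\sqrt r-(3+2c_j)r=(t-\kappa_j\sqrt r)\{t+(\kappa_j-2)\sqrt r\}\ge gt.$$

Chebyshev's inequality gives (A.5).

Suppose that $j=1$ or $2$ and $t<\sqrt r$. Both $\Pi_C$ and $I-\Pi_C$ are nonexpansive, so

$$\sqrt U\le|\Pi_C\xi|+t,\qquad\sqrt r\le\sqrt\delta+t.$$

By Lemma 5, selecting $\mathcal M_1$ requires $U\ge2\delta$. It therefore requires

$$|\Pi_C\xi|-\sqrt\delta\ge(\sqrt2-1)\{\sqrt r-(2+\sqrt2)t\}\ge(\sqrt2-1)g,$$

where we used $\kappa_j>2+\sqrt2$. The variable $|\Pi_C\xi|$ has mean at most $\sqrt\delta$ and variance at most one. This gives (A.5).

For $j=\omega$, Lemma 3 shows that $U-\psi_\omega$ has variance at most $At_1^2/\omega^2$. Its mean lies between $t^2-r$ and $t^2-r+\omega^2a$. If $t>\sqrt r$, the mean is at least $gt$. If $t<\sqrt r$, then by (2.4) the mean is at most

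$$-\{(1-\omega^2)\sqrt r-t\}(\sqrt r+t)\le-\tfrac34\,g\sqrt r.$$

Chebyshev's inequality gives (A.5) in both cases.

Let $I_1$ indicate that $\mathcal M_1$ is selected, and put $g_+=\max(g,0)$. The expected loss is

$$t_0^2(1-P)+t_1^2P+E\{(|u|^2-r)I_1\}.$$

By (A.5), the first two terms total at most

$$\kappa_j^2t_0^2+(2\kappa_jt_0g_++g_+^2)P\le(\kappa_jt_0+A_j)^2.$$

The last term is at most $2\sqrt{r\,EI_1}$ by Lemma 2(i). If $\sqrt r=t_0$, this is at most $2t_0$. Otherwise it is at most $2(\kappa_jt_0+g_+)\sqrt P\le2\kappa_jt_0+2A_j$. The expected loss is thus at most $(\kappa_jt_0+A_j+1)^2$. ∎

**Proof of Theorem 1:**

Every subsequence has a further subsequence along which $H/m$ and $\sqrt mD_o$ converge, so that (2.2) holds. Apply Lemma 1 to both candidates, with the same $\xi_m$. Pass to a further subsequence along which $\xi_m$ and the selection indicator converge jointly in distribution.

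The limiting indicator is a possibly randomized rule of the kind covered by Lemma 6. The losses are uniformly integrable, so their expectations converge. Adding $p+2$ to every expected loss preserves the inequality of Lemma 6, since $\kappa_j\ge1$. This proves (a) and (c). Part (b) was proved in Section 4.1. ∎

**Proof of Theorem 2:**

For any sequence $\theta_o\in\Theta_o$, the sets $H^{1/2}(\Theta-\theta_o)$ contain zero. Every subsequence therefore has a further subsequence along which they converge. Along it, Lemma 1 gives $\mathrm b_o\to2a$ and $E_o\mathrm b_j\to E\psi_j$. Lemmas 3 and 4, together with $r\le a$, give the stated bounds. Since the sequence was arbitrary, they hold uniformly. Sharpness was proved in Section 4. ∎

**Proof of Theorem 3:**

Along any subsequence for which $H/m$ converges, the limit set is an invertible linear image of the tangent cone of $\Theta$ at $\theta_o$. This cone is a subspace exactly when $D_o$ is in the relative interior of $\mathcal D$. In that case $\psi_j=2a$. Otherwise, Lemma 5 gives $E\psi_j>2a$. Lemma 1 and a subsequence argument complete the proof. ∎
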